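# The Complexity of Games with Restricted Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which restrictions on mixed strategies make approximate Nash equilibria tractable in arbitrary games. The deciding quantity is the smoothed Shannon capacity $c$ of the strategy class. At any fixed accuracy, a restricted equilibrium that mixes $O(c)$ strategies can be found with $\exp(O(c^2))$ operations and best-response calls, however many actions or parameters there are, and this number of calls is optimal. Conversely, *every* class of capacity $c$ contains all matrix games with $\exp(\Omega(c))$ actions. For mixtures of Gaussians on $\mathbb{R}^d$ whose normalized means and covariances range over a set of diameter $\rho$, no best-response oracle is needed. We compute global restricted equilibria of any bounded general-sum game in time $\mathrm{poly}(d)\exp(\tilde O(\rho^4))$. The exponent 4 is optimal under the exponential time hypothesis for PPAD.

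## 1 Introduction

In supervised learning, the VC dimension says what is gained by restricting the hypothesis class, and it says so for every class. Kearns, Mansour, Ng and Singh, in *Game Theory with Restricted Strategies*, proposed a similarly general theory of games in which players choose from limited classes of mixed strategies. Their motive was computational, and their examples were mixtures of Gaussians and product distributions over factored actions. They showed that mixtures of $k$ fixed components reduce to a $k$-by-$k$ matrix game.

This leaves open the question behind their proposal: which restrictions actually make equilibria easier to find? The question is already difficult for Gaussian mixtures, which remain in use for continuous games (Kubíček et al. 2026). A grid of possible means in $\mathbb{R}^d$ has exponentially many points. Settling for local solutions is no general remedy, since these can require exponentially many queries even in smooth zero-sum games (Bernasconi et al. 2026).

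In this paper we answer the question for constant accuracy and a fixed number of players. We view a strategy class as a channel whose input is a strategy and whose output is the action played, and let $c$ be a smoothed version of its capacity.

- **Small capacity suffices.** Given best responses and samples from one reference distribution, a restricted equilibrium can be computed in $\exp(O(c^2))$ steps (Theorem 5). No algorithm in this model does better (Theorem 6).
- **Gaussian mixtures have no curse of dimensionality.** For Gaussian and factored strategies we also compute *global* best responses, from payoff evaluations alone. The resulting equilibrium algorithm is polynomial in $d$ for arbitrary, even discontinuous, payoffs (Theorem 7). It yields a polynomial-time approximation scheme for unrestricted Nash equilibria when the payoffs have bounded Laplacian (Theorem 10).
- **Small capacity is necessary.** Every class of large capacity, whatever its shape, contains all large matrix games (Theorem 11 and Lemma 12). With $N$ actions, polynomial time ends at capacity $(\log N)^{1/2\pm o(1)}$. For Gaussians it ends at $\rho=(\log d)^{1/4\pm o(1)}$ (Theorems 13 and 14). A class that guarantees approximate equilibria without further mixing needs $\Omega(c^2)$ bits of parameters (Theorem 15).

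The hardness statements in Theorems 13 and 14 assume the non-uniform exponential time hypothesis for PPAD. All other results are unconditional. The constants are large, and we make no claim of practicality.

The closest earlier work is that of Daskalakis et al. (2023), who extend the sampling method of Althöfer (1994) and Lipton et al. (2003) to one particular class: all distributions with density at most $1/\sigma$. On $N$ actions they find equilibria within this class in time $N^{O(\log(1/\sigma)/\epsilon^2)}$. They remove the dependence on $N$ when the output may leave the class, and they prove hardness for polynomially small $\sigma$. We borrow their idea of drawing actions from a reference distribution. Arora et al. (2017) bound the size of equilibrium mixtures in generative adversarial networks by the number of parameters, which can be far larger than the capacity. Alon et al. (2014) compute equilibria from covers of the payoff matrix. Gradients of Gaussian-smoothed functions have been used to find stationary points (Nesterov & Spokoiny 2017) and to detect low-dimensional structure (De et al. 2021). We know of no earlier characterization covering all classes, nor of a polynomial-time algorithm for equilibria in Gaussian mixtures with general payoffs. Other borrowed tools are credited where they are used.

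## 2 Definitions

The number of players $n\ge2$ is fixed, and implicit constants may depend on it. Player $i$ has a measurable action space $A_i$ and a measurable payoff $u_i:A_1\times\cdots\times A_n\to[0,1]$, extended to independent mixed strategies by expectation. A *strategy class* $\Pi_i$ is any nonempty set of distributions on $A_i$. We write $\bar\Pi_i$ for the set of finite mixtures of its members.

**Definition.** For a profile $\mu\in\bar\Pi_1\times\cdots\times\bar\Pi_n$, let

$$\mathrm{gap}(\mu)=\max_i\Big[\sup_{\pi\in\Pi_i}u_i(\pi,\mu_{-i})-u_i(\mu)\Big].$$

The profile is an *$\epsilon$-restricted Nash equilibrium* if $\mathrm{gap}(\mu)\le\epsilon$.

By linearity, no player can then gain more than $\epsilon$ anywhere in $\bar\Pi_i$. We always take $\epsilon\le 1/2$. Below, TV is variation distance, with values in $[0,1]$, and KL is relative entropy in nats.

**Definition.** A distribution $q$ is a *$(c,\delta)$-reference* for $\Pi$ if for every $\pi\in\Pi$ there is a distribution $\pi'$ with $\mathrm{TV}(\pi,\pi')\le\delta$ and $\mathrm{KL}(\pi'\|q)\le c$. The *capacity* $\mathrm{cap}_\delta(\Pi)$ is the infimum of the $c$ for which such a $q$ exists.

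By convexity, a reference for $\Pi$ is also one for $\bar\Pi$. For a finite channel, $\mathrm{cap}_0$ is the Shannon capacity (Cover & Thomas 2006). Mixtures of $k$ fixed components have capacity at most $\ln k$. The Gaussians $\mathcal N(m,I)$ with $|m|\le\rho$ have capacity at most $\rho^2/2$ in every dimension.

We use the Donsker–Varadhan inequality, $\mathrm E_P\phi\le\mathrm{KL}(P\|P')+\ln \mathrm E_{P'}e^\phi$ for bounded $\phi$, and the following standard fact.

**Lemma 1.** *If $P(E)\ge1/2$, then $P'(E)\ge\frac14\exp(-2\,\mathrm{KL}(P\|P'))$.*

**Proof.** Data processing gives $\mathrm{KL}(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$. □

## 3 Existence of Sparse Restricted Equilibria

In this section and the next, set

$$\delta=\frac{\epsilon}{28n^2},\qquad \eta=2n\delta=\frac{\epsilon}{14n}.$$

Let $q_i$ be a $(c_i,\delta)$-reference for $\Pi_i$, with $c_i\ge1$. Write $c_{-i}=\sum_{j\ne i}c_j$, and define

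$$k_i=\Big\lceil\frac{c_{-i}+\ln(20n^2)}{2\delta^2}\Big\rceil,\qquad Q_i=4e^{2k_ic_i},\qquad Q=\prod_iQ_i.$$

Thus $Q=\exp(O(\epsilon^{-2}\sum_{i<j}c_ic_j))$.

We compare two distributions on $A_i$ only through their effect on restricted opponents:

$$\|\mu-\mu'\|_i=\max_j\ \sup_{\pi_{-i}\in\Pi_{-i}}|u_j(\mu,\pi_{-i})-u_j(\mu',\pi_{-i})|.$$

This distance is at most $\mathrm{TV}(\mu,\mu')$, and is unchanged if the opponents may use mixtures. Hence, for profiles of mixtures,

$$|\mathrm{gap}(\mu)-\mathrm{gap}(\mu')|\le2\sum_i\|\mu_i-\mu_i'\|_i. \tag{1}$$

Our first step is a sampling bound in the PAC-Bayesian style (McAllester 1999).

**Lemma 2.** *Let $\hat\mu$ be the empirical distribution of $k_i$ independent actions drawn from a distribution $\mu$ on $A_i$. With probability at least $1-1/(10n)$, we have $\|\hat\mu-\mu\|_i\le\eta-\delta$. The same holds if $\mu$ is a finite mixture and $\hat\mu$ is the average of $k_i$ components drawn independently according to the mixture weights.*

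**Proof.** Let $Y_j(a_{-i})=u_j(\hat\mu,a_{-i})-u_j(\mu,a_{-i})$ and $t=4k_i\delta$. For each fixed $a_{-i}$, Hoeffding's lemma gives $\mathrm Ee^{\pm tY_j}\le e^{t^2/8k_i}$. Let $q_{-i}$ be the product of the other players' references. By Markov's inequality, with probability at least $1-1/(10n)$,

$$\sum_j\int(e^{tY_j}+e^{-tY_j})\,dq_{-i}\le20n^2e^{t^2/8k_i}. \tag{2}$$

Assume (2). Every product $\pi_{-i}\in\Pi_{-i}$ is within variation distance $(n-1)\delta$ of a product $\pi'$ with $\mathrm{KL}(\pi'\|q_{-i})\le c_{-i}$. The Donsker–Varadhan inequality gives

$$|\mathrm E_{\pi'}Y_j|\le\frac{c_{-i}+\ln(20n^2)}t+\frac t{8k_i}\le\delta.$$

Since $|Y_j|\le1$, it follows that $|\mathrm E_{\pi_{-i}}Y_j|\le(2n-1)\delta=\eta-\delta$. □

Consequently, any strategy can be guessed by sampling from the reference.

**Lemma 3.** *Let $\nu_i$ be the empirical distribution of $k_i$ independent draws from $q_i$. For each $\mu\in\bar\Pi_i$, we have $\|\nu_i-\mu\|_i\le\eta$ with probability at least $1/Q_i$. In particular, a subset of $\bar\Pi_i$ whose pairwise distances exceed $2\eta$ has at most $Q_i$ members.*

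**Proof.** Choose $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\delta$ and $\mathrm{KL}(\mu'\|q_i)\le c_i$. Let $E\subseteq A_i^{k_i}$ be the event (2) for $\mu'$. Every sample in $E$ has empirical distribution within $\eta$ of $\mu$. The event has probability at least $1/2$ under draws from $\mu'$, so by Lemma 1 it has probability at least $1/Q_i$ under draws from $q_i$. Strategies more than $2\eta$ apart have disjoint events. □

**Theorem 4.** *Every game has an $\epsilon$-restricted Nash equilibrium in which player $i$ uses a uniform mixture of $k_i=O(c_{-i}/\epsilon^2)$ members of $\Pi_i$.*

**Proof.** Take a maximal $S_i\subseteq\Pi_i$ with pairwise distances exceeding $2\eta$. It is finite by Lemma 3. A Nash equilibrium of the finite game with action sets $S_i$ has gap at most $2\eta$, by maximality. Sampling components as in Lemma 2 adds at most $2n\eta$ to the gap with positive probability, by (1). □

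No compactness or continuity is required. The number of components a player needs is bounded by the capacity of the *opponents*.

## 4 Computing Restricted Equilibria

Suppose that we can evaluate payoffs, sample from each $q_i$, and are given one member of each $\Pi_i$. All other members come from a *best-response oracle*. Given mixtures $\mu_{-i}$ of strategies already obtained, it returns a $\pi\in\Pi_i$ whose payoff against $\mu_{-i}$ is within $\eta$ of the supremum. We need only be able to sample from the strategies obtained. Samples, evaluations and arithmetic operations have unit cost.

**Theorem 5.** *An equilibrium as in Theorem 4 can be computed, with probability at least $3/4$, using $\exp(O(\epsilon^{-2}\sum_{i<j}c_ic_j))$ operations and oracle calls. The oracle may fail with probability $1/(40nQ)$ on each call.*

The outer loop of the algorithm is the double oracle method (McMahan et al. 2003). It terminates by a packing argument, like the security-strategy algorithm of Kearns et al., with Lemma 3 in place of finite dimensionality.

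For finite sets $S_i\subseteq\Pi_i$, define $\mathrm{gap}^S$ and $\|\cdot\|_i^S$ by replacing each $\Pi_j$ with $S_j$. These also satisfy (1). The algorithm estimates every payoff table it uses to within $\eta/2$ per entry by sampling, and extends the estimates multilinearly. Estimated gaps, distances and payoff differences are then accurate to within $\eta$.

1. Let $S_i$ consist of the given member of $\Pi_i$.
2. Repeat:

   (a) Draw each $\nu_i$ as in Lemma 3. By linear programming, find the mixture $\mu_i$ of $S_i$ that minimizes the estimate of $\|\mu_i-\nu_i\|_i^S$. Repeat this step until the estimate of $\mathrm{gap}^S(\mu)$ is at most $(8n+1)\eta$.

   (b) For each $i$, call the oracle on $\mu_{-i}$. Add its answer to $S_i$ if its estimated payoff exceeds that of every member of $S_i$ by more than $3\eta$.

   (c) If nothing was added, draw $k_i$ components from each $\mu_i$, output their averages, and stop.

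**Proof of Theorem 5.** Suppose first that all estimates and oracle answers are accurate. A strategy added in (b) is more than $2\eta$ from every member of $S_i$. By Lemma 3, $|S_i|\le Q_i$ always, so there are at most $Q$ rounds.

Fix a round, and let $\mu^*$ be a Nash equilibrium of the finite game on the sets $S_i$. In each trial of (a), with probability at least $1/Q$, we have $\|\nu_i-\mu_i^*\|_i\le\eta$ for all $i$. In that case each linear program has value at most $2\eta$. Hence $\|\mu_i-\nu_i\|_i^S\le3\eta$ and $\|\mu_i-\mu_i^*\|_i^S\le4\eta$. By (1), $\mathrm{gap}^S(\mu)\le8n\eta$, and the trial is accepted.

Any accepted profile has $\mathrm{gap}^S(\mu)\le(8n+2)\eta$. In the last round, each oracle answer beats the best member of $S_i$ by at most $4\eta$. Thus $\mathrm{gap}(\mu)\le(8n+7)\eta$. By Lemma 2 and (1), with probability at least $9/10$ the output has gap at most $(10n+7)\eta\le\epsilon$.

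Finally, allow $\lceil Q\ln(40Q)\rceil$ trials per round. The chance that some round has no good draw is at most $1/40$. There are $Q^{O(1)}$ estimates, so $O(\eta^{-2}\log Q)$ samples each make all of them accurate except with probability $1/40$. Oracle failures contribute at most another $1/40$. The total failure probability is below $1/4$, and the total work is $Q^{O(1)}$. □

The product of capacities in the exponent cannot be improved. To see this we use the following lower bound, in which inner products and norms on $[0,1]^m$ are averaged over coordinates. There are constants $L_0,\epsilon_0>0$ such that any bounded-error randomized algorithm needs $2^{\Omega(m)}$ queries to an $L_0$-Lipschitz map $F:[0,1]^m\to[0,1]^m$ to find an $x$ with $\|F(x)-x\|_2\le\epsilon_0$ (Rubinstein 2016, the query form of Theorem 1.4, which underlies Corollary 1.9).

**Theorem 6.** *For some constant $\epsilon>0$, every algorithm in the above model that succeeds with probability $3/4$ on all two-player classes with $(c,0)$-references makes $\exp(\Omega(c^2))$ oracle calls.*

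**Proof.** We combine the usual imitation game with the row-and-column protocol of Ambainis (1996). Let $s=\lfloor c/3\rfloor$ and $m=s^2$, and view points of $[0,1]^m$ as $s$-by-$s$ matrices.

Player 1 has one strategy for each point $x$. It announces a uniformly random row, independent bits whose means are that row of $x$, and a bit $w_1$ of mean $\|x\|_2^2$. Player 2 has one strategy for each $y$. It announces a uniformly random column, bits whose means are that column of $y$, bits whose means are that column of $F(y)$, and a bit $w_2$ of mean $\|y\|_2^2$. Each player has at most $s2^{2s+1}\le e^c$ actions, so uniform distributions are references.

Let $b,b',b''$ be the bits for $x,y,F(y)$ at the entry where the row meets the column. Set $u_1=(1+2bb''-w_1)/3$ and $u_2=(1+2bb'-w_2)/3$. Their expectations are

$$\tfrac13\big(1+2\langle x,F(y)\rangle-\|x\|_2^2\big)\quad\text{and}\quad\tfrac13\big(1+2\langle x,y\rangle-\|y\|_2^2\big).$$

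Against mixtures, the exact best responses are $\bar z=\mathrm EF(y)$ for player 1 and $\bar x=\mathrm Ex$ for player 2. Each oracle call can therefore be simulated with at most one new query to $F$. At an $\epsilon$-restricted equilibrium, $\mathrm E\|x-\bar z\|_2^2\le3\epsilon$ and $\mathrm E\|y-\bar x\|_2^2\le3\epsilon$. Hence $\|\bar x-F(\bar x)\|_2\le(1+L_0)\sqrt{3\epsilon}$, which is at most $\epsilon_0$ for small $\epsilon$. □

## 5 Examples: Gaussian Mixtures and Factored Actions

For a parametric class, a best response is the global maximum of a non-concave function in high dimension. We now compute it for two families $\{\pi_\theta:\theta\in\Theta\}$.

- *Gaussian classes.* Actions lie in $\mathbb R^d$, and $\pi_\theta=\mathcal N(m,\Sigma)$ for $\theta=(m,\Sigma)$ with $\Sigma\succeq I$. The norm is given by $|\theta|^2=|m|^2+\|\Sigma\|_F^2$. Any other variance floor reduces to this one by rescaling the actions.
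- *Factored classes.* Actions lie in $\{-1,1\}^d$, and $\pi_\theta$ is the product distribution with mean $\theta\in[-\frac12,\frac12]^d$.

In both cases $\Theta$ is any closed convex set of such parameters with diameter at most $\rho$, where $\rho\ge1$. We assume that a point $\theta_0\in\Theta$ is given and that the projection $\mathrm{Proj}_\Theta$ takes time $\mathrm{poly}(d)$. Let $p=O(d^2)$ be the dimension of the parameter space.

**Theorem 7.** *Let each player have a Gaussian or factored class, and let the payoffs be arbitrary measurable functions into $[0,1]$, available only through evaluations. With probability at least $3/4$, an $\epsilon$-restricted Nash equilibrium with $O(\rho^2/\epsilon^2)$ components per player can be computed in time*

$$\mathrm{poly}(d)\cdot\exp\!\big(O(\rho^4\epsilon^{-2}\log(\rho/\epsilon))\big).$$

The usual one-sample estimate of a gradient (Williams 1992) has length growing with $d$. We first split the randomness of a strategy into two stages, so that the gradient becomes an average of vectors of length at most 1.

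**Lemma 8.** *For both families, an action from $\pi_\theta$ can be generated by drawing $z\sim\kappa_\theta$ and then $a\sim P_z$, where $P_z$ does not depend on $\theta$, so that the following hold.*

*(i) $\mathrm{KL}(\kappa_\theta\|\kappa_{\theta'})\le4|\theta-\theta'|^2$.*

*(ii) There is an explicit vector $s(z,a)\in\mathbb R^p$ with mean zero and covariance at most $4I$ under $P_z$. For every measurable $f$ with values in $[0,1]$, the functions $g(\theta)=\mathrm E_{\pi_\theta}f$ and $h(z)=\mathrm E_{a\sim P_z}[f(a)s(z,a)]$ satisfy*

$$\nabla g(\theta)=\mathrm E_{z\sim\kappa_\theta}h(z),\qquad|h(z)|\le1.$$

**Proof.** The bound on $h$ follows from the moments of $s$. For a unit vector $v$, Cauchy–Schwarz gives $\langle h,v\rangle=\mathrm E[(f-\frac12)\langle s,v\rangle]\le1$.

For Gaussians, take $\kappa_\theta=\mathcal N(m,\Sigma-I/2)$ and $a=z+W/\sqrt2$, with $W$ standard normal. The covariance of $\kappa_\theta$ is at least $I/2$. In the formula for Gaussian relative entropy, the mean term is therefore at most $|m-m'|^2$. The covariance term is half the Bregman divergence of $-\ln\det$. At $X\succeq I/2$, the second derivative of this function in direction $V$ is $\mathrm{tr}(X^{-1}VX^{-1}V)\le4\|V\|_F^2$. So the covariance term is at most $\|\Sigma-\Sigma'\|_F^2$, and (i) holds.

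Let $G(z)=\mathrm Ef(z+W/\sqrt2)$, a smooth function with bounded derivatives. A Gaussian density $\varphi$ satisfies $\nabla_m\varphi=-\nabla_z\varphi$ and $\nabla_\Sigma\varphi=\frac12\nabla_z^2\varphi$. Integration by parts gives $\nabla g=\mathrm E_{\kappa_\theta}(\nabla G,\frac12\nabla^2G)$. Differentiating the density of $P_z$ shows that $(\nabla G,\frac12\nabla^2G)=h$ for

$$s=(\sqrt2\,W,\ WW^T-I).$$

This vector has mean zero. Its inner product with $(v,V)$, for symmetric $V$, has variance $2|v|^2+2\|V\|_F^2$.

For factored classes, let $\kappa_\theta$ be the product distribution on $\{-\frac34,\frac34\}^d$ with mean $\theta$. Let $P_z$ be the product distribution on $\{-1,1\}^d$ with mean $z$. Coordinate $l$ of $z$ is positive with probability $\frac12+\frac23\theta_l\in[\frac16,\frac56]$. Bounding relative entropy by $\chi^2$ gives at most $\frac{16}5(\theta_l-\theta'_l)^2$ per coordinate, so (i) holds. Take $s_l=(a_l-z_l)/(1-z_l^2)$. These coordinates are independent, with mean zero and variance $16/7$. If $G$ is the multilinear extension of $f$, then $g=G$ and $h=\nabla G$. Each partial derivative of $G$ is multilinear, so $\mathrm E_{\kappa_\theta}\nabla G(z)=\nabla G(\theta)$. □

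The global maximizer of a slightly regularized payoff is a fixed point of a projected gradient map. This map need not be a contraction, and its iterates need not approach that point. However, if the gradient is estimated from a batch of the right size, the sampling error itself halves the distance to the fixed point with a probability independent of $d$. Each halving calls for four times as many samples, but each sample then costs a quarter as much relative entropy. The same probability bound therefore holds at every scale.

**Lemma 9.** *Fix strategies $\mu_{-i}$ that can be sampled. An $\eta$-best response in a Gaussian or factored class can be found, with failure probability at most $\xi\le 1/2$, in time $\mathrm{poly}(d,\log(1/\xi))\exp(O(\rho^4\eta^{-2}\log(\rho/\eta)))$.*

**Proof.** Apply Lemma 8 to $f(a)=u_i(a,\mu_{-i})$. Set

$$\lambda=\eta/\rho^2,\qquad J=\lceil\log_2(4\rho/\eta)\rceil,\qquad r_j=2^{-j}\rho,\qquad N_j=\lceil32/(\lambda r_j)^2\rceil.$$

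A *run* performs the following steps for $j=0,\dots,J-1$.

1. Draw $z_1,\dots,z_{N_j}$ independently from $\kappa_{\theta_j}$.
2. For each $z_l$, draw $4p$ independent pairs $a\sim P_{z_l}$, $a_{-i}\sim\mu_{-i}$. Let $v_j$ be the average of all $4pN_j$ vectors $u_i(a,a_{-i})s(z_l,a)$.
3. Let $\theta_{j+1}=\mathrm{Proj}_\Theta(\theta_0+v_j/\lambda)$.

Let $\theta^*$ maximize $g(\theta)-\frac\lambda2|\theta-\theta_0|^2$ on $\Theta$. Then $g(\theta^*)\ge\max_\Theta g-\eta/2$, and first-order optimality says that

$$\theta^*=\mathrm{Proj}_\Theta(\theta_0+\nabla g(\theta^*)/\lambda). \tag{3}$$

Condition on a history with $|\theta_j-\theta^*|\le r_j$; this holds for $j=0$. Let $E$ be the set of batches $(z_l)$ for which

$$\Big|\frac1{N_j}\sum_lh(z_l)-\nabla g(\theta^*)\Big|\le\frac{\lambda r_j}4.$$

If the batch came from $\kappa_{\theta^*}$, the left side would have mean square at most $1/N_j$. By Markov's inequality, $E$ would then have probability at least $1/2$. The relative entropy of that batch distribution with respect to the actual one is at most

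$$4N_jr_j^2\le128/\lambda^2+4\rho^2\le132/\lambda^2.$$

By Lemma 1, the actual batch lies in $E$ with probability at least $\frac14e^{-264/\lambda^2}$.

Given the batch, $v_j$ has mean $\frac1{N_j}\sum_lh(z_l)$. Its mean squared error is at most $1/N_j$, because $\mathrm E|s|^2\le4p$. So it is within $\lambda r_j/4$ of its mean with probability at least $1/2$. When both events occur, $|v_j-\nabla g(\theta^*)|\le\lambda r_j/2$. Projection does not increase distances, so (3) gives $|\theta_{j+1}-\theta^*|\le r_{j+1}$.

A run therefore ends within $r_J\le\eta/4$ of $\theta^*$ with probability at least

$$\omega=\big(\tfrac18e^{-264/\lambda^2}\big)^J=\exp\big(-O(\rho^4\eta^{-2}\log(\rho/\eta))\big).$$

Since $|\nabla g|\le1$ on $\Theta$, such a run has $g(\theta_J)\ge\max_\Theta g-3\eta/4$. Perform $\lceil\omega^{-1}\ln(2/\xi)\rceil$ independent runs. Estimate all their final payoffs to within $\eta/8$, with total failure probability $\xi/2$, and return the best. □

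**Proof of Theorem 7.** By Lemma 8(i) and data processing, $\pi_{\theta_0}$ is a $(4\rho^2,0)$-reference. Apply Theorem 5, with the oracle of Lemma 9 and $\xi=1/(40nQ)$. □

## 6 Approximating Unrestricted Equilibria

Kearns et al. observed in one-dimensional experiments that equilibria in Gaussian mixtures track unrestricted ones. Theorem 7 gives a guarantee, in terms of payoffs, for a family of non-concave games in any dimension.

**Theorem 10.** *Let each player's action set be a closed convex $X_i\subseteq\mathbb R^d$ of diameter at most $r$, with polynomial-time projection. Suppose that each payoff is a $C^2$ function $u_j:\mathbb R^{nd}\to[0,1]$ that can be evaluated everywhere and whose Laplacian satisfies $|\Delta u_j|\le L$, where $Lr^2\ge1$. With probability at least $3/4$, an unrestricted mixed $\epsilon$-Nash equilibrium of the game on $X_1\times\cdots\times X_n$ can be computed in time*

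$$\mathrm{poly}(d)\cdot\exp\big(O(L^2r^4\epsilon^{-4}\log(Lr^2/\epsilon))\big).$$

**Proof.** Let $\sigma^2=\epsilon/(2L)$ and $u_j^\sigma(x)=\mathrm Eu_j(x+\sigma W)$. By Itô's formula, $|u_j^\sigma-u_j|\le L\sigma^2/2=\epsilon/4$. Apply Theorem 7 with accuracy $\epsilon/2$ to the classes $\{\mathcal N(x,\sigma^2I):x\in X_i\}$. After rescaling, we may take $\rho=r/\sigma$. Replace each Gaussian in the output by its mean. The result is an $\epsilon/2$-Nash equilibrium for the payoffs $u_j^\sigma$, and hence an $\epsilon$-Nash equilibrium for the $u_j$. □

A bound on the operator norm of the Hessian could not replace the bound on its trace. A smooth bump of constant height and radius, placed at random in the unit ball, already takes $\exp(\Omega(d))$ evaluations to find.

## 7 Classes of Large Capacity

One might hope that some cleverly shaped class has large capacity and is still easy for all games. We now rule this out. Two players suffice.

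**Definition.** An *$(M,\gamma,\alpha)$-code* in $\Pi$ consists of disjoint measurable sets $E_1,\dots,E_M$ and strategies $\pi_1,\dots,\pi_M\in\Pi$ such that

$$\pi_i(E_i)\ge(1-\gamma)\alpha\ \text{ for all }i,\qquad\pi(E_1\cup\dots\cup E_M)\le\alpha\ \text{ for all }\pi\in\Pi.$$

The second condition is absent from ordinary channel coding. It is needed here because a player may deviate to strategies that are not codewords.

**Theorem 11.** *There is an absolute constant $K$ such that, for all $\gamma,\delta\in(0,\frac12]$ and integers $M\ge2$, every class with*

$$\mathrm{cap}_\delta(\Pi)\ge\frac K\gamma\,\ln\frac1\delta\,\ln\frac M{\gamma\delta}$$

*contains an $(M,\gamma,\alpha)$-code for some $\alpha\in[\delta,1]$.*

The proof locates a range of scales on which the class looks the same, and builds a code greedily within that range. The greedy step is in the spirit of Feinstein (1954) and of Kadec and Pełczyński (1962).

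**Proof.** For $N\ge1$, let

$$e(N)=\inf_m\ \sup_{\pi\in\Pi}\ \sup_E\,[\pi(E)-m(E)],$$

where $m$ ranges over nonnegative measures of total mass at most $N$. This function is nonincreasing and at most 1.

Suppose that $e(N)<\delta$, as witnessed by a measure $m$, which we may take to have mass exactly $N$. For $\pi\in\Pi$, the measure $\min(\pi,m)$ has mass $1-w$ with $w<\delta$. The distribution $\pi'=\min(\pi,m)+wm/N$ is within $\delta$ of $\pi$ and has density at most $N+1$ with respect to $m/N$. Thus $e(N)<\delta$ implies $\mathrm{cap}_\delta(\Pi)\le\ln(N+1)$.

*Choosing the scale.* Set

$$\beta=\gamma/5,\qquad H=2/(\beta\delta),\qquad T=2H^2M,\qquad J=\lceil\ln(1/\delta)/\ln(1+\beta)\rceil.$$

For large enough $K$, the hypothesis gives $\mathrm{cap}_\delta(\Pi)>\ln(T^J+1)$, so $e(T^J)\ge\delta$. Since $e(1)\le1\le(1+\beta)^J\delta$, some $N=T^j$ with $0\le j<J$ satisfies $e(N)\le(1+\beta)e(TN)$. Put $a=e(TN)\ge\delta$. Choose $m$ of mass at most $N$ with

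$$\pi(E)\le m(E)+(1+2\beta)a\quad\text{for all }\pi\in\Pi\text{ and all }E. \tag{4}$$

*Choosing the codewords.* Let $B=\lceil HNM\rceil$, so that $HB\le TN$. For $i=1,\dots,B$ in turn, the measure $H\sum_{l<i}\pi_l$ has mass at most $TN$. By the definition of $a$, there are $\pi_i\in\Pi$ and a set $D_i$ with

$$\pi_i(D_i)-H\sum_{l<i}\pi_l(D_i)\ge(1-\beta)a.$$

In particular, $\pi_i(D_i)\ge(1-\beta)a$ and $\sum_{l<i}\pi_l(D_i)\le1/H$. The sets $E_i=D_i\setminus\bigcup_{l>i}D_l$ are disjoint, and

$$\sum_i\pi_i(D_i\setminus E_i)\le\sum_l\sum_{i<l}\pi_i(D_l)\le B/H.$$

So at least $B/2$ indices have $\pi_i(D_i\setminus E_i)\le2/H\le\beta a$. For these indices, $\pi_i(E_i)\ge(1-2\beta)a$.

*Controlling the other strategies.* Among these indices, keep the $M$ with the smallest $m(E_i)$. The union of their sets has $m$-measure at most $2MN/B\le\beta a$. By (4), every $\pi\in\Pi$ gives this union probability at most $\alpha=\min\{1,(1+3\beta)a\}$. Finally, $\alpha\ge\delta$ and $(1-2\beta)a\ge(1-5\beta)\alpha$. □

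A code lets a restricted player simulate an unrestricted one.

**Lemma 12.** *Let $\Pi_1$ and $\Pi_2$ contain codes $(E_i)$ and $(F_j)$ with parameters $(M,\gamma,\alpha_1)$ and $(M,\gamma,\alpha_2)$, where $\alpha_1,\alpha_2\in(0,1]$. For every matrix game $R,C\in[0,1]^{M\times M}$, there is a game with the following property. If $\mathrm{gap}(\mu)\le\gamma\alpha_1\alpha_2/2$, then the vectors*

$$x_i=\mu_1(E_i)/\alpha_1,\qquad y_j=\mu_2(F_j)/\alpha_2$$

*have sums in $[1-3\gamma,1]$, and any probability vectors $\bar x\ge x$ and $\bar y\ge y$ form a $6\gamma$-Nash equilibrium of $(R,C)$.*

**Proof.** Define

$$u_1(a,b)=\tfrac12\Big(\alpha_2\sum_i\mathbf 1[a\in E_i]+\sum_{i,j}R_{ij}\mathbf 1[a\in E_i,\ b\in F_j]\Big),$$

and define $u_2$ symmetrically from $C$. The code property gives $\|x\|_1,\|y\|_1\le1$. In units of $\alpha_1\alpha_2/2$, player 1 earns $\|x\|_1+x^TRy$.

Let $v=\max_i(Ry)_i$. The codeword of a maximizing row earns at least $(1-\gamma)(1+v)\ge1+v-2\gamma$. Hence

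$$\|x\|_1+x^TRy\ge1+v-3\gamma.$$

The two terms on the left are at most 1 and $v$ respectively. So $\|x\|_1\ge1-3\gamma$ and $x^TRy\ge v-3\gamma$, and likewise for player 2. It follows that $\max_i(R\bar y)_i\le v+3\gamma$, while $\bar x^TR\bar y\ge v-3\gamma$. The argument for $C$ is the same. □

Thus, for fixed $\gamma$ and $\delta$, any two classes of $\delta$-capacity at least $c$ contain all matrix games with $\exp(\Omega(c))$ actions, at accuracy $\gamma\delta^2/2$.

Rubinstein (2016, Theorem 1.2 and Section 1.1) gives a constant $\epsilon_1>0$ and a reduction from EndOfALine instances of size $\ell$ to $\epsilon_1$-Nash equilibrium in $M$-by-$M$ games with $M=2^{\ell^{1/2+o(1)}}$. The *non-uniform exponential time hypothesis for PPAD* says that EndOfALine needs circuits of size $2^{\tilde\Omega(\ell)}$. It implies:

$(*)$ For no $\zeta>0$ can $\epsilon_1$-Nash equilibria of $M$-by-$M$ games be found by circuits of size $\exp(O((\log M)^{2-\zeta}))$.

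**Theorem 13.** *For each $N$, let $\Pi^N$ be a class on $N$ actions over which linear functions can be maximized in polynomial time. Consider two-player games given as tables, with both players restricted to mixtures of $\Pi^N$.*

*(a) If $\mathrm{cap}_\delta(\Pi^N)=O(\sqrt{\log N})$ for every fixed $\delta>0$, then for every fixed $\epsilon$, an $\epsilon$-restricted Nash equilibrium can be found in randomized polynomial time, given advice depending only on the class.*

*(b) Assume $(*)$. If $\mathrm{cap}_\delta(\Pi^N)\ge(\log N)^{1/2+\zeta}$ for some $\delta,\zeta>0$ and all large $N$, then for some fixed $\epsilon$ no such algorithm exists.*

**Proof.** For (a), apply Theorem 5 with a reference as the advice. Mixing the reference with the uniform distribution and rounding it to $O(\log N)$ bits per entry increases $c$ by $O(1)$.

For (b), we may assume $\delta,\zeta\le1/2$. Let $\gamma=\epsilon_1/12$. Given $M$, Theorem 11 provides an $(M,\gamma,\alpha)$-code in $\Pi^N$ for some $N$ with $\log N=O((\log M)^{2/(1+2\zeta)})$. Round $\alpha$ upward to constant precision, at the cost of doubling $\gamma$, and take $\alpha$ and the sets of the code as advice. Lemma 12 reduces $\epsilon_1$-Nash equilibrium in $M$-by-$M$ games to the restricted problem with $\epsilon=\gamma\delta^2$. A randomized polynomial-time algorithm would then give circuits of size $N^{O(1)}$, contradicting $(*)$. □

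For Gaussians the code is explicit, and it shows that the exponent in Theorem 7 is the right one.

**Theorem 14.** *Assume $(*)$, and let both players have the class $\{\mathcal N(m,I_d):|m|\le\rho/2\}$. There is a constant $\epsilon>0$ such that, for every $\zeta>0$, $\epsilon$-restricted Nash equilibria cannot be computed in time $\mathrm{poly}(d)\exp(\rho^{4-\zeta})$. Nor can they be computed in time $\mathrm{poly}(d)$ when $\rho=(\log d)^{1/4+\zeta}$.*

**Proof.** By duplicating actions, we may assume $M=2^b$. Let $\gamma=\epsilon_1/12$ and $\tau=\sqrt{2\ln(b/\gamma)}$. Suppose that $d\ge b$ and $\rho\ge2\tau\sqrt b$. Partition $\mathbb R^d$ by the signs of the first $b$ coordinates. A Gaussian whose mean is $\pm\tau$ in these coordinates, and zero elsewhere, leaves its own cell with probability at most $be^{-\tau^2/2}=\gamma$. This is an $(M,\gamma,1)$-code, so Lemma 12 applies with $\epsilon=\gamma/2$. The cell probabilities of each output component are products of normal tail probabilities, and are easily computed to accuracy $\gamma/(10M)$.

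For the first claim, take $d=b$ and $\rho=2\tau\sqrt b$, so that $\rho^2=O(\log M\log\log M)$. For the second, take the least $d\ge b$ with $(\log d)^{1/4+\zeta}\ge2\tau\sqrt b$. In either case the supposed algorithm contradicts $(*)$. □

Finally, the square of the capacity also governs existence when the players may not mix beyond their classes. The games used below are those of Althöfer (1994), and the counting follows Daskalakis and Papadimitriou (2009). Theorem 11 carries the argument over to every class.

**Theorem 15.** *Fix $\delta\in(0,\frac12]$. Let $\Pi_1$ and $\Pi_2$ have $\delta$-capacity at least $c$, with $c$ sufficiently large in terms of $\delta$. Suppose that every game has a $(\delta^2/200)$-restricted Nash equilibrium in $\Pi_1\times\Pi_2$ itself. Then each class contains $\exp(\Omega_\delta(c^2))$ strategies at pairwise variation distance at least $\delta/5$.*

**Proof.** By symmetry we consider $\Pi_1$. Apply Theorem 11 with $\gamma=1/100$ and $M=2^t$, where $t=\Omega_\delta(c)$. For each $U\subseteq\{1,\dots,M\}$ of size $t$, form the game whose columns are the subsets $S\subseteq U$, with

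$$R_{iS}=\tfrac12\big(1+\mathbf 1[i\in S]-|S|/t\big),\qquad C=1-R.$$

Let $\mu^U_1\in\Pi_1$ be player 1's strategy in a restricted equilibrium of the corresponding game from Lemma 12, and let $x^U$ be its vector.

The uniform distribution on $U$ earns $1/2$ against every column. So in a $6\gamma$-Nash equilibrium, player 1's strategy earns at least $1/2-12\gamma$ against every column. Allowing for the missing mass of at most $3\gamma$, we get

$$x^U(S)\ge|S|/t-27\gamma\quad\text{for all }S\subseteq U.$$

Suppose that $|U\cap U'|\le t/4$, and let $S=U\setminus U'$. Then $x^U(S)\ge0.48$, whereas $x^{U'}(S)\le1-x^{U'}(U')\le0.27$. Hence $\mathrm{TV}(\mu_1^U,\mu_1^{U'})\ge0.21\alpha_1\ge\delta/5$.

A uniformly random $U'$ meets a given $U$ in more than $t/4$ points with probability at most $2^t(t/M)^{t/4}=2^{-\Omega(t^2)}$. Greedy selection therefore yields $2^{\Omega(t^2)}$ sets with pairwise intersections at most $t/4$. □

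For example, mixtures of $k$ arbitrary product distributions on $d$ bits include all pure strategies, so they have $\mathrm{cap}_{1/2}=\Omega(d)$. They can be described to constant accuracy with $O(kd\log d)$ bits. To guarantee equilibria of small constant accuracy in all games, they therefore need $k=\Omega(d/\log d)$ components. By Theorem 4, $k=O(d)$ components are enough.

## References

Alon N., Lee T., and Shraibman A. (2014). The cover number of a matrix and its algorithmic applications. In *Proceedings of APPROX/RANDOM*.

Althöfer I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355.

Ambainis A. (1996). Communication complexity in a 3-computer model. *Algorithmica*, 16:298–301.

Arora S., Ge R., Liang Y., Ma T., and Zhang Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). In *Proceedings of ICML*. arXiv:1703.00573.

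Bernasconi M., Castiglioni M., Celli A., and Hollender A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.

Cover T.M. and Thomas J.A. (2006). *Elements of Information Theory*, second edition. Wiley.

Daskalakis C., Golowich N., Haghtalab N., and Shetty A. (2023). Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226.

Daskalakis C. and Papadimitriou C.H. (2009). On oblivious PTAS's for Nash equilibrium. In *Proceedings of STOC*.

De A., Mossel E., and Neeman J. (2021). Robust testing of low-dimensional functions. In *Proceedings of STOC*.

Feinstein A. (1954). A new basic theorem of information theory. *IRE Transactions on Information Theory*, 4:2–22.

Kadec M.I. and Pełczyński A. (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 21:161–176.

Kearns M., Mansour Y., Ng A.Y., and Singh S. Game theory with restricted strategies. Undated draft.

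Kubíček O., Lisý V., and Sandholm T. (2026). Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787.

Lipton R.J., Markakis E., and Mehta A. (2003). Playing large games using simple strategies. In *Proceedings of the ACM Conference on Electronic Commerce*.

McAllester D.A. (1999). PAC-Bayesian model averaging. In *Proceedings of COLT*.

McMahan H.B., Gordon G.J., and Blum A. (2003). Planning in the presence of cost functions controlled by an adversary. In *Proceedings of ICML*.

Nesterov Y. and Spokoiny V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566.

Rubinstein A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. In *Proceedings of FOCS*. arXiv:1606.04550.

Williams R.J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256.
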